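# The Value of Knowing the Delays in Time-Sensitive Influence Maximization with Exponential Freshness

Claude

*Autonomous unpublished manuscript*

## Abstract

In Time-Sensitive Influence Maximization, $k$ seeds are chosen in a network of $n$ nodes, and a node is worth less the later it is activated. The $1-1/e$ guarantee of Mohammadi, Saraee and Mirzaei assumes that the delay of every edge is known.

In this paper, we ask how much is lost when only the distribution of the delays is known. We take the freshness function $e^{-\lambda t}$ and draw the delays independently from a fixed non-constant distribution on the nonnegative integers, with least value $\delta$. We study the worst-case ratio between the expected optimum with and without knowledge of the realized delays. Under the Delayed Linear Threshold model, this ratio is $\Theta(\ln^\theta(en/k))$, where $\theta=1+\lambda\delta/\ln\mathbb E e^{-\lambda d}$ and $d$ is a single delay. The same holds under the Delayed Independent Cascade model if $\delta\ge1$. If $\delta=0$, the ratio under the cascade model is instead at least a fixed positive power of $n/k$, up to a constant factor. Constants depend on $\lambda$ and the delay distribution.

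**Keywords**

Approximation analysis; Influence maximization; Lower bounds; Percolation; Time-sensitive diffusion; Value of information

## 1. Introduction

Influence maximization asks for a small set of individuals whose activation starts a large cascade in a social network [2]. When the item being spread is perishable, the speed of the cascade matters as well. Mohammadi, Saraee and Mirzaei [1] captured this in the Time-Sensitive Influence Maximization (TSIM) problem. Every edge has a delay, and a node activated at time $t$ contributes its freshness $ff(t)$. They proved that a greedy algorithm achieves the ratio $1-1/e$ under the Delayed Independent Cascade (DIC) and Delayed Linear Threshold (DLT) models.

Their experiments draw the delays at random and then give the drawn values to the algorithms. Their conclusion points out that real networks do not come with such labels. It is therefore natural to ask how much of the guarantee survives if the seeds must be chosen from the delay distribution alone.

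In this paper, we study this question for the exponential freshness function $ff(t)=e^{-\lambda t}$ used in [1]. The delays are independent, with a common non-constant distribution on the nonnegative integers. An *informed* planner sees the delays, and a *blind* planner knows only their distribution. Both know the graph and its influence parameters, and neither sees the random choices of the cascade. The *delay information gap* is the worst-case ratio of their optimal expected values.

In this setting, with constants depending on $\lambda$ and the delay distribution, our contributions are the following.

- Under the DLT model, we show that the gap is $\Theta(\ln^\theta(en/k))$ for every budget $k$, with an explicit exponent $\theta\in(0,1]$.
- Under the DIC model with positive delays, we prove the same tight bound.
- Under the DIC model with zero as a possible delay, we construct networks whose gap is polynomial in $n/k$. Thus the two models, which have the same guarantee in [1], separate.
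- Under the DLT model, we show that $\Theta(k\ln^\theta(en/k))$ seeds are sufficient, and in the worst case necessary, for a blind algorithm to recover a $1-1/e-\varepsilon$ fraction of the informed optimum, for fixed small $\varepsilon>0$.

Section 2 discusses earlier work. Section 3 contains the definitions and proofs. Section 4 interprets the results, and Section 5 lists open questions.

## 2. Related works

Kempe et al. [2] proved submodularity for the Independent Cascade and Linear Threshold models, so that the greedy analysis of Nemhauser et al. [3] applies. Chen et al. [4] and Liu et al. [5] added random delays and a deadline. Their objectives average over the delays, as our blind planner does. Cohen et al. [6] gave scalable algorithms for general decay functions and considered both fixed and random edge lengths. These works optimize within one information model. We are not aware of an earlier bound on the ratio between the two optima.

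The closest results concern the concentration of influence. Sadeh et al. [7] bounded the variance of a $\tau$-step cascade in terms of $\tau$ and the largest influence $M$ of a single node. Spaeh et al. [8] bounded the moment generating function for $\tau$-step independent cascades, by applying submodular concentration [9,10] one step at a time. The resulting sample bounds for all sets of $k$ seeds have order $\tau k\log n$ in the worst case.

Our Lemma 1 follows the step-by-step plan of [8]. It uses the decay of freshness to remove $\tau$, and a greedy truncation to replace $M$ by a $1/k$ fraction of the optimum. Even then, concentration of the whole cascade gives only a logarithmic gap. We obtain the sharp exponent by separating the randomness of the delays from that of the cascade.

Our examples draw on two ideas from probability. On trees, tails of the form $\exp(-x^{1/\theta})$ are known for multiplicative cascades with bounded weights [11]. Our forest example uses the same mechanism, and our upper bounds show that general networks do no worse in the cases they cover. The polynomial example uses critical first-passage percolation in the plane, where passage times grow logarithmically [12], together with standard circuit arguments [13].

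## 3. Material and methods

A network is a directed graph $G=(V,E)$ with $n$ nodes. We use the live-edge form of the two models, as in [1,2].

- Under the DIC model, each edge $(u,v)$ is live independently with probability $p_{uv}$.
- Under the DLT model, each node $v$ independently selects at most one live incoming edge, choosing $(u,v)$ with probability $w_{uv}$.

We write $\omega$ for the set of live edges and $d$ for the vector of delays. The delays are independent of each other and of $\omega$. Their common distribution $\nu$ is supported on at least two nonnegative integers, the least of which is $\delta$.

Fix $\lambda>0$, and put $\gamma=e^{-\lambda}$ and $\gamma^\infty=0$. Let $\operatorname{dist}(S,v)$ be the least total delay of a live path from $S$ to $v$. The propagation value of [1] is $PV_d(S)$, where

$$Z(S)=\sum_{v\in V}\gamma^{\operatorname{dist}(S,v)},\qquad PV_d(S)=\mathbb E[Z(S)\mid d].$$

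The function $Z$ is monotone and submodular for every outcome. Unless they are called absolute, constants may depend on $\nu$ and $\lambda$.

We use two known theorems.

**Theorem 1** ([9,10]). Let $g$ be a nonnegative monotone submodular function on a finite set, with all marginal gains at most $c$. Let $X$ contain each element independently, with arbitrary probabilities. If $s\ge0$ and $sc\le1$, then

$$\ln\mathbb E e^{sg(X)}\le\frac{e^{sc}-1}{c}\,\mathbb E g(X)\le s(1+sc)\,\mathbb E g(X).$$

For the second theorem, view the triangular lattice as $\mathbb Z^2$ with steps $\pm(1,0)$, $\pm(0,1)$ and $\pm(1,1)$. Lattice distances are measured in the maximum norm, and $\Lambda_r=\{-r,\dots,r\}^2$.

**Theorem 2** (self-duality and the Russo–Seymour–Welsh theorem; see [13]). Let each site be open independently with probability $1/2$, and closed otherwise. The box $\{0,\dots,R\}^2$ has an open left-right crossing with probability $1/2$. There is an absolute constant $\kappa\in(0,1/2]$ such that, for every $r\ge1$, the annulus $\Lambda_{2r}\setminus\Lambda_r$ contains an open circuit around $\Lambda_r$ with probability at least $\kappa$. The same holds for closed circuits.

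We also use Harris's inequality [13]: $\mathbb E[fg]\ge\mathbb Ef\,\mathbb Eg$ for bounded nonincreasing functions $f,g$ of independent real random variables.

Finally, we record two elementary facts.

*Greedy truncation.* Let $g$ be monotone and submodular, and suppose that $g(J)-g(\emptyset)\le A$ whenever $|J|\le k$. Then there is a set $J$ with $|J|<k$ over which every marginal gain is at most $A/k$. To find it, keep adding elements whose gain exceeds $A/k$. This cannot succeed $k$ times.

*Partial averaging.* If $X$ is bounded and $\beta$ is independent of $d$, then

$$\ln\mathbb E\exp\big(\mathbb E[X\mid d]\big)\ \le\ \mathbb E\ln\mathbb E[e^X\mid\beta]\ \le\ \ln\mathbb Ee^X. \tag{1}$$

Indeed, $\mathbb E[X\mid d]$ is the average over $\beta$ of $\mathbb E[X\mid\beta,d]$, and $F\mapsto\ln\mathbb Ee^{F(d)}$ is convex by Hölder's inequality. Both bounds now follow from Jensen's inequality.

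### 3.1. Problem definition and properties

**Definition 1.** The informed and blind optima of a network are

$$I(k)=\mathbb E\max_{|S|\le k}PV_d(S),\qquad B(k)=\max_{|S|\le k}\mathbb E\,PV_d(S).$$

For $1\le k\le n$, the delay information gap $\operatorname{Gap}(n,k)$ is the supremum of $I(k)/B(k)$ over all networks with $n$ nodes in the given model.

Since $k\le B(k)\le I(k)\le n$, the gap lies between $1$ and $n/k$. Define

$$b=\gamma^\delta,\qquad m=\sum_t\nu(t)\gamma^t,\qquad \theta=1-\frac{\ln b}{\ln m},\qquad q=\ln\frac{en}{k}.$$

Thus $b$ is the best freshness after one edge, and $m$ is the mean freshness after one edge. We have $0<m<b\le1$ and $b=m^{1-\theta}$. The exponent $\theta$ lies in $(0,1]$ and equals $1$ exactly when $\delta=0$.

**Theorem 3.** Fix $\nu$ and $\lambda$ as above. Uniformly over $1\le k\le n$:

(a) Under the DLT model, $\operatorname{Gap}(n,k)=\Theta(q^\theta)$.

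(b) Under the DIC model with $\delta\ge1$, $\operatorname{Gap}(n,k)=\Theta(q^\theta)$.

(c) Under the DIC model with $\delta=0$, $\operatorname{Gap}(n,k)=\Omega\big((n/k)^{\kappa(1-\gamma)/9}\big)$.

The upper bounds are Theorems 4 and 5, and the lower bounds are Theorems 6 and 7.

Both upper bounds split the cascade after its first $L$ edges. Favourable delays on these edges improve the value by a factor of at most $(b/m)^L$, while later fluctuations are damped by $b^L$. Throughout Section 3.1, $L$ is the least nonnegative integer with $m^{-L}\ge q$. It satisfies

$$m^{-L}\le q/m,\qquad b^Lq\le q^\theta,\qquad (b/m)^L\le q^\theta/m. \tag{2}$$

#### 3.1.1. The gap under the DIC model with positive delays

**Lemma 1.** Consider a DIC network with $\delta\ge1$. Let $A>0$ satisfy $\mathbb EZ(S)\le A$ whenever $|S|\le k$, and put $s=(1-\gamma)k/(2A)$. Then every set $U$, of any size, satisfies

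$$\ln\mathbb Ee^{sZ(U)}\le2s\,\mathbb EZ(U)+k.$$

**Proof.** Run the cascade from $U$. Give blocked edges infinite delay. An edge *fires* at the activation time of its tail plus its delay. Let $\mathcal F_t$ record all firings up to time $t$, and put $M_t=\mathbb E[Z(U)\mid\mathcal F_t]$. This bounded martingale starts at $\mathbb EZ(U)$ and converges to $Z(U)$.

Fix a history up to time $t$. Call an edge *pending* if its tail is active and it has not fired. The history determines the delays of the fired edges, imposes a separate lower bound on the delay of each pending edge, and imposes nothing on the other edges. Hence the edges remain independent, and those with inactive tails keep their original distribution.

Let $X$ be the set of pending edges that fire at time $t+1$. Its elements are included independently. Since delays are positive, no other edge can fire at that time. Independently of $X$, give each pending edge a reserve firing time, drawn conditionally on its not firing at time $t+1$. If that condition has probability zero, use $\infty$. The pending edges outside $X$ fire at their reserve times.

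Let $\operatorname{dist}'$ denote distance in the subgraph induced by the inactive nodes, taken to be infinite from an active node. An inactive node $v$ eventually contributes

$$\max\Big\{r_v,\ \max_{(x,y)\in X}\gamma^{\,t+1+\operatorname{dist}'(y,v)}\Big\},$$

where $r_v$ is its contribution when all pending edges use their reserve times. This expression is monotone and submodular in $X$. Summing over nodes and averaging over the other variables gives $M_{t+1}=g(X)$, with $g$ nonnegative, monotone and submodular.

The edges between inactive nodes have their original distribution, and deleting nodes only increases distances. Therefore

$$g(J)-g(\emptyset)\le\gamma^{t+1}A\qquad\text{for }|J|\le k.$$

Greedy truncation gives a set $J$ such that $h(X)=g(X\cup J)$ has marginal gains at most $c_t=\gamma^{t+1}A/k$. By monotonicity and submodularity, $g\le h\le g+\gamma^{t+1}A$. Applying Theorem 1 to $h$ yields

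$$\ln\mathbb E[e^{\sigma M_{t+1}}\mid\mathcal F_t]\le\sigma(1+\sigma c_t)\big(M_t+\gamma^{t+1}A\big)\qquad\text{for }0\le\sigma\le1/c_t. \tag{3}$$

Fix a horizon $N$. Put $s_N=s$ and $s_t=s_{t+1}(1+s_{t+1}c_t)$ for $t<N$. Then $1/s_t\ge1/s_{t+1}-c_t$. Since $\sum_tc_t\le1/(2s)$, every $s_t$ is at most $2s$, and $s_{t+1}c_t\le1$. Iterating (3) gives

$$\ln\mathbb Ee^{sM_N}\le2s\Big(M_0+\frac{\gamma A}{1-\gamma}\Big)\le2sM_0+k.$$

Let $N\to\infty$. □

**Theorem 4.** Every DIC network with $\delta\ge1$ satisfies

$$I(k)\le\Big(\frac4{1-\gamma}+\frac2m\Big)q^\theta B(k).$$

**Proof.** Put $A=B(k)$ and fix $S$ with $|S|\le k$. Let $j(v)$ be the least number of edges on a live path from $S$ to $v$. Define $R=\{v:j(v)<L\}$ and $U=\{v:j(v)=L\}$.

Let $\beta$ be the outcome of the breadth-first search that finds these sets. The search inspects no delays, and it inspects the live status only of edges with tails in $R$. Thus $\beta$ is independent of $d$, and given $\beta$, the network $G-R$ has its original distribution. Write $Z'$ for the value of the seed set $U$ in $G-R$.

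A live path from $S$ to a node outside $R$ leaves $R$ for the last time by entering $U$, after at least $L$ edges. (If $L=0$, it starts in $U$.) Hence

$$Z(S)\le\sum_{v\in R}b^{j(v)}+b^LZ'. \tag{4}$$

For a bound in the other direction, use $\beta$ to fix a live path with $j(v)$ edges to each $v\in R\cup U$. Reach a node outside $R$ through the node of $U$ nearest to it in $G-R$. This choice depends only on the edges of $G-R$, so it is independent of the delays on the fixed paths. Therefore

$$\mathbb E[Z(S)\mid\beta]\ge\sum_{v\in R}m^{j(v)}+m^L\,\mathbb E[Z'\mid\beta]. \tag{5}$$

Put $s=(1-\gamma)k/(2Ab^L)$. Lemma 1 applies to $G-R$ with the same $A$ and with parameter $sb^L$. Together with (4) and (5), it gives

$$\ln\mathbb E[e^{sZ(S)}\mid\beta]\le2s(b/m)^L\,\mathbb E[Z(S)\mid\beta]+k.$$

By (1), $\ln\mathbb Ee^{sPV_d(S)}\le2s(b/m)^LA+k$. There are at most $e^{kq}$ sets of at most $k$ nodes, so

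$$I(k)\le\frac1s\ln\sum_{|S|\le k}\mathbb Ee^{sPV_d(S)}\le2(b/m)^LA+\frac{2kq}{s}.$$

The theorem follows from (2). □

#### 3.1.2. The gap under the DLT model

Under the DLT model, learning that one edge is blocked makes other edges more likely to be live, so the proof of Lemma 1 does not apply. We use the uniqueness of live paths instead. This argument permits zero delays, and it also allows the two planners different budgets.

**Theorem 5.** There is a constant $C$ such that every DLT network satisfies, for all $1\le k\le n$ and $K\ge1$,

$$I(k)\le\Big(1+C\,\frac kK\,q^\theta\Big)B(K).$$

**Proof.** Put $A=B(K)$. Greedy truncation of $S\mapsto\mathbb EZ(S)$ gives a set $Q$ with $\mathbb EZ(Q)\le A$ over which all marginal gains are at most $A/K$.

*Step 1: path sums.* Below, $\pi$ and $\sigma$ denote simple paths that avoid $Q$, and a node counts as a path with no edges. Let $|\pi|$ be the number of edges of $\pi$. Let $w(\pi)$ be the product of their weights, which is the probability that $\pi$ is live. Let $W(\pi)$ be $\gamma$ raised to the total delay of $\pi$. Define

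$$Y_\pi=\sum_\sigma\mathbf 1[\sigma\text{ is live}]\,W(\sigma),\qquad y_\pi=\mathbb EY_\pi=\sum_\sigma w(\sigma)m^{|\sigma|},$$

where $\sigma$ ranges over the paths that start at the end of $\pi$ and for which $\pi\sigma$ is simple. A shortest live path either meets $Q$ or avoids it, so

$$Z(S)\le Z(Q)+\sum_{u\in S\setminus Q}Y_u. \tag{6}$$

Each node has at most one live incoming edge. Thus distinct live simple paths from $u$ have distinct endpoints. Suppose that $\sigma$ is a live path from $u$ to $v$ avoiding $Q$. Any live path from $Q$ to $v$ must use the live edge entering $u$ and then follow $\sigma$. That entering edge is not on $\sigma$. Given $\omega$, adding $u$ to $Q$ therefore increases the expected contribution of $v$ by at least $(1-m)m^{|\sigma|}$.

It follows that $(1-m)y_u\le A/K$. If $\pi$ ends at $u$, then $y_\pi\le y_u$. Hence, for all $\pi$,

$$y_\pi\le\alpha:=\frac{A}{(1-m)K}. \tag{7}$$

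*Step 2: exponential moments.* Put $m_2=\sum_t\nu(t)\gamma^{2t}<m$ and $\eta=(1-m_2/m)/4$. Then $m_2(1+4\eta)\le m$. We claim that

$$\ln\mathbb Ee^{sY_\pi}\le sy_\pi(1+s\alpha/\eta)\qquad\text{for }0\le s\le\eta/\alpha. \tag{8}$$

Define $\widetilde Y_\pi$ by the same sum as $Y_\pi$, but give each nontrivial extension of $\pi$ its own independent copy of the live indicator and delay of its last edge. If $\pi$ ends at $x$, then

$$\widetilde Y_\pi=1+\sum_z\chi_zW_z\widetilde Y_{\pi z},\qquad y_\pi=1+m\sum_zw_{xz}y_{\pi z}.$$

Here $\pi z$ ranges over the one-edge extensions of $\pi$, the indicator $\chi_z$ has mean $w_{xz}$, and $W_z$ is $\gamma$ raised to one delay. All random variables on the right are independent.

We have $\mathbb EY_\pi^j\le\mathbb E\widetilde Y_\pi^j$ for every integer $j\ge0$. To see this, expand both sides over $j$-tuples of paths. If a tuple uses two different edges with the same head, its term on the left is zero. Otherwise its paths form a tree, each edge of which ends exactly one prefix, and its two terms are equal. It therefore suffices to prove (8) for $\widetilde Y_\pi$.

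We use induction, starting from paths with no extension, for which $\widetilde Y_\pi=1$. Put

$$\xi_z=sW_zy_{\pi z}(1+sW_z\alpha/\eta).$$

By (7), $\xi_z\le2sW_zy_{\pi z}\le1$. The inequality $e^\xi-1\le\xi+\xi^2$ gives

$$\mathbb E[e^{\xi_z}-1]\le smy_{\pi z}+s^2\alpha m_2y_{\pi z}(1/\eta+4)\le smy_{\pi z}(1+s\alpha/\eta).$$

Apply the induction hypothesis with parameter $sW_z$, and use $\ln(1+a)\le a$. We obtain

$$\ln\mathbb Ee^{s\widetilde Y_\pi}\le s+\sum_zw_{xz}\,\mathbb E[e^{\xi_z}-1]\le sy_\pi(1+s\alpha/\eta).$$

This proves (8).

*Step 3: splitting after $L$ edges.* Now put $s=\eta/(\alpha b^L)$. For $u\notin Q$, with sums over paths from $u$,

$$Y_u\le\sum_{|\pi|<L}\mathbf 1[\pi\text{ is live}]\,b^{|\pi|}+b^L\sum_{|\pi|=L}\mathbf 1[\pi\text{ is live}]\,Y_\pi.$$

Given $\omega$, the variables $Y_\pi$ for different live paths of length $L$ use disjoint sets of delays, so they are independent. Moreover, $Y_\pi$ depends on $\omega$ only through the choices of nodes outside $\pi$. These choices are independent of the event that $\pi$ is live.

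Write $\overline Y_u=\mathbb E[Y_u\mid d]$. Use the first inequality of (1) with $\beta=\omega$, then the second for each $Y_\pi$, and then (8). This gives

$$\ln\mathbb Ee^{s\overline Y_u}\le s\sum_{|\pi|<L}w(\pi)b^{|\pi|}+2sb^L\sum_{|\pi|=L}w(\pi)y_\pi\le2s(b/m)^Ly_u\le2\eta m^{-L}\le q/m.$$

Set $\overline Y_u=0$ for $u\in Q$, and let $D$ be the sum of the $k$ largest values $\overline Y_u$. By convexity, $e^{sD/k}\le\frac1k\sum_ue^{s\overline Y_u}$. Hence, by Jensen's inequality and (2),

$$\mathbb ED\le\frac ks\Big(\ln\frac nk+\frac qm\Big)\le\frac{2}{\eta m(1-m)}\cdot\frac kK\,q^\theta A.$$

Finally, (6) gives $I(k)\le A+\mathbb ED$. □

### 3.2. Lower bounds for the gap

#### 3.2.1. A tight example for both models

On a forest directed away from its roots, with all probabilities and weights equal to $1$, the DIC and DLT models coincide.

**Theorem 6.** There is a constant $c>0$ such that, for all $1\le k\le n$, some such forest on $n$ nodes satisfies

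$$I(k)\ge c\,\frac kK\,q^\theta B(K)\qquad\text{for every }K\ge1.$$

**Proof.** Put $x=n/k$. For bounded $x$, the graph without edges suffices, so assume that $x$ is large. Let $p=\nu(\delta)\in(0,1)$. In this proof, let $L$ be the largest integer with

$$m^{-L}\le\frac{(1-m)\ln x}{2\ln(1/p)}.$$

Then $L\ge1$ and $m^{-L}=\Theta(q)$.

Let $N_j$ be the largest power of two not exceeding $m^{-j}$. Build a *core* tree with levels $0,\dots,L$, in which each node at level $j<L$ has $N_{j+1}/N_j$ children. Attach $L$ leaves to each node at level $L$. The resulting tree has $O(q\ln q)$ nodes. Take $k$ groups of $\lceil\sqrt x\rceil$ copies, and add isolated nodes to reach $n$ nodes.

Since $1/2<N_jm^j\le1$, a seed at core level $i$ has expected value

$$\sum_{j=i}^L\frac{N_j}{N_i}m^{j-i}+L\,\frac{N_L}{N_i}m^{L+1-i}\le6L.$$

Every other node has value $1$. By subadditivity, $B(K)\le6LK$.

Call a copy *fast* if all its core edges have delay $\delta$. There are at most $m^{-L}/(1-m)$ core edges, so a copy is fast with probability at least $x^{-1/2}$. Each group therefore contains a fast copy with probability at least $1/2$.

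The informed planner seeds the root of one fast copy in each group that has one. Given the core delays, each such root has expected value at least $LN_Lb^Lm\ge(m/2)Lm^{-\theta L}$. Hence $I(k)=\Omega(kLq^\theta)$. □

#### 3.2.2. A polynomial gap under the DIC model with zero delays

We use zero delays to simulate critical percolation. With constant probability, the lattice contains a large circuit of zero cost. The informed planner can seed this circuit, whereas a fixed seed must first pay to reach it.

Give the sites of the triangular lattice independent, identically distributed costs $t_x\in\{0,1,2,\dots\}$ with $\Pr[t_x=0]=1/2$. Call a site open if its cost is zero. The cost of a path is the sum of the costs of all its sites.

For $u,v\in\Lambda_{2r}$, let $T(u,v)$ be the least cost of a path joining them inside $\Lambda_{2r}$. Let $T_j(x)$ be the least cost of a lattice path from $x$ to a site at distance $j$ from $x$. It depends only on the costs in $x+\Lambda_j$. Put $\varphi(j)=\mathbb E\gamma^{T_j(0)}$, which is nonincreasing in $j$, and put $\zeta=\kappa(1-\gamma)<1/2$.

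**Lemma 2.** There is an absolute constant $C$ such that, for every $r\ge1$, we have $r\varphi(3r)\ge1/C$ and

$$\max_u\mathbb E\sum_v\gamma^{T(u,v)}\le Cr^{2-\zeta}\varphi(3r),\qquad \mathbb E\max_u\sum_v\gamma^{T(u,v)}\ge\kappa r^2\varphi(3r),$$

where $u$ and $v$ range over $\Lambda_{2r}$.

**Proof.** All implied constants in this proof are absolute. We first establish two estimates for $\varphi$.

For $j\ge1$, a path from $0$ to distance $j$ crosses the disjoint annuli $\Lambda_{2^{i+1}}\setminus\Lambda_{2^i}$ with $0\le i<\lfloor\log_2j\rfloor$. Independently, each contains a closed circuit with probability at least $\kappa$. By planarity, each such circuit adds at least $1$ to the cost. Thus $\varphi(j)\le(1-\zeta)^{\lfloor\log_2j\rfloor}$, and so

$$\varphi(j)=O\big((1+j)^{-\zeta}\big)\qquad\text{for }j\ge0. \tag{9}$$

Next let $1\le\rho\le R/2$. The left side of $\{0,\dots,R\}^2$ is covered by at most $2R/\rho$ translates of $\Lambda_\rho$ centred on that side. By Theorem 2 and a union bound, an open path joins $\Lambda_\rho$ to distance $R$ from the origin with probability at least $\rho/(4R)$.

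Suppose that this path exists and that $\Lambda_{2\rho}\setminus\Lambda_\rho$ contains an open circuit around $\Lambda_\rho$. The circuit meets both this path and an optimal path for $T_{2\rho}(0)$. Hence $T_R(0)\le T_{2\rho}(0)$. Harris's inequality gives

$$\varphi(R)\ge\frac{\kappa\rho}{4R}\,\varphi(2\rho).$$

Since $\varphi(2)\ge1/8$, the case $\rho=1$ gives $R\varphi(R)\ge\kappa/32$ for $R\ge2$, which proves the first assertion. Use this bound for $j\le1$, and take $\rho=\lfloor j/2\rfloor$ for $j\ge2$. With $R=3r$, we obtain

$$\varphi(j)=O\Big(\frac{r\,\varphi(3r)}{1+j}\Big)\qquad\text{for }0\le j\le3r. \tag{10}$$

Now suppose that $u$ and $v$ are at distance $j\in[1,4r]$, and put $\rho=\lfloor(j-1)/2\rfloor$. The boxes $u+\Lambda_\rho$ and $v+\Lambda_\rho$ are disjoint. Therefore $T(u,v)\ge T_\rho(u)+T_\rho(v)$, and the two terms are independent. Applying (9) to one factor and (10) to the other gives

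$$\mathbb E\gamma^{T(u,v)}\le\varphi(\rho)^2=O\big(j^{-1-\zeta}\,r\varphi(3r)\big).$$

There are at most $8j$ sites at distance $j$ from $u$. Summing over $j$, and absorbing the term $v=u$ by the first assertion, proves the upper bound.

For the lower bound, consider the event that $\Lambda_{2r}\setminus\Lambda_r$ contains an open circuit around $\Lambda_r$. On this event, choose $u$ on the circuit. For each $v\in\Lambda_r$, an optimal path for $T_{3r}(v)$ meets the circuit before leaving $\Lambda_{2r}$. Hence $T(u,v)\le T_{3r}(v)$. By Harris's inequality, each $v\in\Lambda_r$ contributes at least $\kappa\varphi(3r)$ in expectation. □

**Theorem 7.** Suppose that $\delta=0$. There is a constant $c>0$ such that, for all $1\le k\le n$, some DIC network on $n$ nodes, with all probabilities equal to $1$, satisfies

$$I(k)\ge c\,\frac kK\Big(\frac nk\Big)^{\zeta/9}B(K)\qquad\text{for every }K\ge1.$$

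**Proof.** As before, we may assume that $n/k$ is large. Put $r=\lfloor(n/k)^{1/9}\rfloor$, $\varepsilon=r^{-4}$ and $p=\nu(0)\in(0,1)$. Let $\ell$ be the least integer at least $2$ with $p^\ell\le\varepsilon$. Let $N$ be the least integer with $(1-p^\ell)^N\le1/2$. Then $\ell=O(\ln r)$ and $N=O(r^4)$.

Build a component in three steps.

1. For each $x\in\Lambda_{2r}$, create nodes $x^-$ and $x^+$. Join $x^-$ to $x^+$ by $N$ internally disjoint directed paths of $\ell$ edges. Let $\tau_x$ be the least delay of these paths. By the choice of $N$, we have $1/2\le\Pr[\tau_x=0]\le1/2+\varepsilon$.
2. For each ordered pair of adjacent sites $x,y\in\Lambda_{2r}$, create a *link* of $O(\ln r)$ internally disjoint two-edge paths from $x^+$ to $y^-$. Use enough paths that one of them has delay zero with probability at least $1-\varepsilon$.
3. Let $H=O(r^6\ln r)$ be the number of nodes created so far. Give each $x^+$ its own $H$ new out-neighbours, called *leaves*.

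The component has $O(r^8\ln r)$ nodes, which is at most $r^9$ for large $r$. The network consists of $k$ copies, together with isolated nodes.

Consider one copy. Define $t_x$ from $\tau_x$ by independently changing the value $0$ to $1$ with the probability needed to make $\Pr[t_x=0]=1/2$. Extend these costs independently to the whole lattice, so that Lemma 2 applies.

With probability $1-O(r^{-2})$, we have $t_x=\tau_x$ for all $x\in\Lambda_{2r}$, and every link contains a path of delay zero. On this event,

$$\operatorname{dist}(u^-,v^+)=T(u,v),\qquad \operatorname{dist}(u^+,v^+)=T(u,v)-t_u.$$

There are $O(r^2)$ sites. The exceptional event therefore changes the expectation of each sum over $v$ below by only $O(1)$.

Let $z$ be a node that is not a leaf. There is a site $u$ such that every path from $z$ to a node of the form $v^+$ passes through $u^+$. The variable $T(u,v)-t_u$ is independent of $t_u$, and $\mathbb E\gamma^{t_u}\ge1/2$. Hence $\mathbb E\gamma^{T(u,v)-t_u}\le2\,\mathbb E\gamma^{T(u,v)}$. By Lemma 2,

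$$\mathbb EZ(\{z\})\le H+mH\Big(2\,\mathbb E\sum_v\gamma^{T(u,v)}+O(1)\Big)=O\big(Hr^{2-\zeta}\varphi(3r)\big).$$

Leaves and isolated nodes have value $1$. By subadditivity, $B(K)=O\big(KHr^{2-\zeta}\varphi(3r)\big)$.

In each copy, the informed planner seeds the node $u^-$ that maximizes $\sum_v\gamma^{\operatorname{dist}(u^-,v^+)}$. This choice is independent of the delays of the edges entering leaves. By Lemma 2,

$$I(k)\ge kmH\big(\kappa r^2\varphi(3r)-O(1)\big)=\Omega\big(kHr^2\varphi(3r)\big),$$

because $r^2\varphi(3r)=\Omega(r)$. Thus $I(k)/B(K)=\Omega(kr^\zeta/K)$. □

Theorem 4, together with Theorems 5–7 for $K=k$, proves Theorem 3.

### 3.3. Approximation algorithm without the delays

Run the greedy algorithm on the monotone submodular function $S\mapsto\mathbb EZ(S)$, drawing new delays as well as new live edges in each Monte Carlo simulation. We call this the *blind greedy algorithm*. We assume that $\nu$ can be sampled efficiently.

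**Theorem 8.** Fix $0<\varepsilon<1/2$.

(a) Under the DLT model, and under the DIC model with $\delta\ge1$, the blind greedy algorithm with $k$ seeds attains expected value $\Omega(q^{-\theta})I(k)$ in polynomial time. No blind algorithm with $k$ seeds improves this order in the worst case, whatever its running time.

(b) Under the DLT model, it attains $(1-1/e-\varepsilon)I(k)$ with $O(kq^\theta/\varepsilon)$ seeds. In the worst case, every blind algorithm needs $\Omega(kq^\theta)$ seeds to attain a fixed positive fraction of $I(k)$.

(c) Under the DIC model with $\delta=0$, every blind algorithm needs $\Omega\big(k(n/k)^{\zeta/9}\big)$ seeds in the worst case to attain a fixed positive fraction of $I(k)$.

**Proof.** For nonempty $S$, we have $1\le Z(S)\le n$. The standard sampling analysis [2,3] therefore gives expected value at least $(1-1/e-\varepsilon/2)B(K)$ with $K$ seeds in polynomial time. Theorems 4 and 5 give the guarantees. For (b), take $K=\lceil2Ckq^\theta/\varepsilon\rceil$, and seed all nodes if $K\ge n$.

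The output of any blind algorithm is independent of $d$, so with $K$ seeds its expected value is at most $B(K)$. Theorems 6 and 7 give the lower bounds. □

## 4. Results and Discussion

Table 1 summarizes the bounds.

**Table 1.** The delay information gap for exponential freshness and independent, identically distributed, non-constant integer delays.

| Model | Delays are positive | Zero is a possible delay |
|---|---|---|
| DLT | $\Theta(\ln^\theta(en/k))$, with $\theta<1$ | $\Theta(\ln(en/k))$ |
| DIC | $\Theta(\ln^\theta(en/k))$, with $\theta<1$ | between $\Omega((n/k)^{\zeta/9})$ and $n/k$ |

The experiments in [1] use delays uniform on $\{0,\dots,20\}$, with $\lambda=0.2$ or $\lambda=2$. For this distribution, the worst-case gap is logarithmic under the DLT model and polynomial under the DIC model. Removing the single value $0$ makes both gaps sublogarithmic, with $\theta\approx0.87$ for $\lambda=0.2$ and $\theta\approx0.59$ for $\lambda=2$.

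The reason for the separation is visible in the proofs. Under the DLT model, each node has at most one live incoming edge, so the cascade cannot choose among routes. Under the DIC model, parallel routes turn occasional zero delays into almost certain instantaneous links. These links can carry the long-range fluctuations of critical percolation.

Two limits of scope should be noted. First, our blind planner accounts for the decay of freshness, so the upper bounds do not apply to the conventional baselines of [1], which ignore time. Second, the experiments in [1] set each probability or weight to the reciprocal of the in-degree. The forests of Theorem 6 obey this rule, so our DLT result is tight in that setting. The networks of Theorem 7 do not obey it.

## 5. Conclusions

We studied how much a planner gains by knowing the delays in the TSIM problem, for exponential freshness and independent, identically distributed integer delays. We determined the worst-case gain up to a constant factor under the DLT model, and under the DIC model with positive delays. With zero delays, we showed that the gain under the DIC model can be polynomial.

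We have not determined the exact exponent in the polynomial case, or whether a polynomial gap is possible when the incoming probabilities at each node sum to at most one. The corresponding questions for the polynomial and piecewise linear freshness functions mentioned in [1] are also left open.
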